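\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbf R}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A short proof of the Ball-Marsden-Slemrod obstruction]{A short proof of the Ball-Marsden-Slemrod obstruction for Lipschitz semilinear equations with $L^1$ controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a theorem of Chambrion and Thomann: for a semilinear evolution equation in a Banach space, with a bounded bilinear control term and a Lipschitz nonlinearity, the states attainable from a given point with $L^1$ controls lie in a countable union of compact sets. The proof uses no expansion of the solutions. We show instead that one application of the Duhamel formula halves the error with which all trajectories of a bounded family can be approximated by a finite dimensional subspace. The same argument covers the defocusing cubic wave equation in dimension~3.
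\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and main result}

\subsection{Introduction}
In a bilinear control system, the control is the amplitude of a fixed operator acting on the state. When this operator is bounded, few states can be reached. Ball, Marsden and Slemrod \cite[Theorem~3.6]{BMS} showed that, for linear dynamics and controls in $L^r$ with $r>1$, countably many compact sets cover the attainable set. In infinite dimension this rules out exact controllability, by Baire's theorem. Their argument extracts weakly convergent sequences of controls, and it left the case $r=1$ open.
\medskip

That case was settled by Boussa\"id, Caponigro and Chambrion \cite{BCC1}, who later gave a streamlined account in \cite{BCC2}. Chambrion and Thomann \cite{CT} added a Lipschitz nonlinearity and treated nonlinear wave equations. Dirr \cite{Dirr} then derived the obstruction from a compactness principle for fixed points, for vector fields which are Lipschitz on bounded sets and grow at most linearly. The proofs in \cite{BCC2,CT,Dirr} follow a common plan. One introduces the Picard iterates (the partial sums of the Dyson series), proves that they converge uniformly with respect to the control, proves that each of them takes its values in a compact set, and passes to the limit. The purpose of this note is to replace this plan by one estimate on the solutions themselves.
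\medskip

As in \cite{CT}, we study the system
\begin{equation}\label{system}
\left\{
\begin{aligned}
&\psi'(t)=A\psi(t)+u(t)B\psi(t)+K(\psi(t)),\\
&\psi(0)=\psi_0\in\X,
\end{aligned}
\right.
\end{equation}
where the control $u$ is real valued, under the hypotheses of that paper.

\begin{assumption}\label{ass}
The data $\X$, $A$, $B$, $K$ are as follows.
\begin{enumerate}[$(i)$]
\item $(\X,\|\cdot\|)$ is a Banach space.
\item $A$ is the generator of a $C^0$ semigroup on $\X$. We fix $M>0$ and $\omega\geq0$ with $\|e^{tA}\|\leq Me^{\omega t}$ for $t\geq 0$.
\item $B$ is a bounded linear operator on $\X$.
\item The map $K:\X\to\X$ is Lipschitz, with constant $k$.
\end{enumerate}
\end{assumption}

A \emph{solution} of~\eqref{system} on $[0,T]$, with control $u\in L^1(0,T)$, is always a mild solution, that is, a continuous function $\psi:[0,T]\to\X$ which satisfies the Duhamel formula
\begin{equation}\label{duhamel}
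\psi(t)=e^{tA}\psi_0+\int_0^t e^{(t-s)A}\big[u(s)B\psi(s)+K(\psi(s))\big]\,\mathrm ds,\qquad 0\leq t\leq T.
\end{equation}

\subsection{Notations}
We write $d(x,E)=\inf_{y\in E}\|x-y\|$ for the distance from $x\in\X$ to a set $E\subset\X$. An $\eps$-net of $E$ is a finite set $N$ such that $d(x,N)\leq\eps$ for all $x\in E$.

When $W$ is a finite dimensional subspace of $\X$, $d(x,W)$ is the norm of the class of $x$ in $\X/W$. Thus $d(\cdot,W)$ is a seminorm, and the triangle inequality for Bochner integrals in $\X/W$ reads
\begin{equation}\label{triangle}
d\Big(\int_0^t g(s)\,\mathrm ds,\,W\Big)\leq\int_0^t d\big(g(s),W\big)\,\mathrm ds,\qquad g\in L^1(0,t;\X).
\end{equation}

\subsection{Main result}
Under Assumption~\ref{ass}, each control determines a unique solution $t\mapsto\Phi^u(t)\psi_0$ (Proposition~\ref{flow}). We prove the following statement, which is due to Chambrion and Thomann \cite[Theorem~1.2 and Section~2.3]{CT}.

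\begin{thm}\label{main}
Suppose that Assumption~\ref{ass} holds, and let $\psi_0\in\X$. For all $T,L>0$, the set
\[
\mathcal V^{T,L}=\big\{\Phi^u(t)\psi_0\;\big|\;0\leq t\leq T,\ \|u\|_{L^1(0,T)}\leq L\big\}
\]
is relatively compact in $\X$. In particular, the attainable set
\[
\bigcup_{t\geq0}\ \bigcup_{u\in L^1(0,t)}\big\{\Phi^u(t)\psi_0\big\}
\]
can be covered by countably many compact subsets of $\X$.
\end{thm}

The idea is the following. Suppose that a bounded family of trajectories stays within $2\eps$ of a finite dimensional subspace $V$. The maps $B$ and $K$, followed by the semigroup, send a ball of $V$ into a compact set, which lies within $\eps$ of another finite dimensional subspace $W$. Reading~\eqref{duhamel} modulo $W$, we find that the trajectories stay within $\eps$ of $W$, provided that errors are measured against a weight which grows exponentially with $t+\int_0^t|u|$.
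\medskip

Two features make this shorter than the earlier proofs. First, a subspace is stable under multiplication by $u(s)$ and under integration. Hence~\eqref{triangle} replaces the compactness lemma for integrals, which is proved with partitions of unity in \cite{BCC2,CT}. Second, the weight depends on the control, so it absorbs any concentration of $u$ and the estimate closes on all of $[0,T]$ at once. There are no approximate solutions, and therefore no factorial bounds and no remainder to estimate. The compactness argument (Proposition~\ref{compact}) uses neither existence nor uniqueness of solutions.
\medskip

The ingredients are classical. Exponential weights go back to Bielecki \cite{Bielecki}. Proving compactness by showing that the defect of compactness contracts is the principle of the theory of measures of noncompactness, see Darbo \cite{Darbo}. In that theory, distances to finite dimensional subspaces are used to handle integrals \cite{Monch}, and exponential weights are used to solve semilinear equations and inclusions \cite{KOZ}. Approximation of attainable sets by finite dimensional subspaces is also studied by Zuyev, Feng and Benner \cite{ZFB}, in terms of Kolmogorov widths. We use no result from these works. Our contribution is the direct argument described above, which to our knowledge has not been given for this theorem.
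\medskip

Proposition~\ref{compact} only requires $B$ and $K$ to be Lipschitz on bounded sets. For this reason the defocusing cubic wave equation, which is handled in \cite{CT} by a separate argument with local expansions, here needs only its energy bound. We explain this in Section~\ref{applications}, which plays no role in the proof of Theorem~\ref{main}.

\section{The obstruction for the abstract equation}

\subsection{A weight adapted to the control}
Given $\lambda>0$ and an integrable control $u$, set
\[
w_u(t)=\exp\Big(\lambda\int_0^t\big(1+|u(s)|\big)\,\mathrm ds\Big).
\]
This function is absolutely continuous, $w_u\geq1$, and
\begin{equation}\label{weight}
1+\lambda\int_0^t\big(1+|u(s)|\big)w_u(s)\,\mathrm ds=w_u(t).
\end{equation}
For completeness, we first recall the standard construction of the flow.

\begin{proposition}\label{flow}
Suppose that Assumption~\ref{ass} holds, and let $\psi_0\in\X$ and $T,L>0$. There is $R>0$ such that, whenever $\|u\|_{L^1(0,T)}\leq L$, system~\eqref{system} has a unique solution $\psi$ on $[0,T]$, and $\|\psi(t)\|\leq R$ on $[0,T]$.
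\end{proposition}

\begin{proof}
Let $C=Me^{\omega T}\max(\|B\|,k)$ and $\lambda=1+2C$. Equip $\mathcal C^0([0,T];\X)$ with the complete norm $\|\psi\|_u=\sup_t\|\psi(t)\|/w_u(t)$. The right-hand side of~\eqref{duhamel} defines a map $F$ of this space into itself, and by~\eqref{weight}
\[
\|F(\psi)(t)-F(\phi)(t)\|\leq C\|\psi-\phi\|_u\int_0^t(1+|u|)w_u\leq\tfrac12\|\psi-\phi\|_u\,w_u(t).
\]
So $F$ has a unique fixed point $\psi$, and
\[
\|\psi\|_u\leq2\|F(0)\|_u\leq 2Me^{\omega T}\big(\|\psi_0\|+T\|K(0)\|\big).
\]
Since $w_u\leq e^{\lambda(T+L)}$ on $[0,T]$, the bound follows.
\end{proof}

\subsection{A compactness result}
Fix $\psi_0\in\X$ and $T,L,R>0$. We call a pair $(u,\psi)$ \emph{admissible} if $\psi$ is a solution of~\eqref{system} with control $u$ on some interval $[0,\tau]\subset[0,T]$, with $\|u\|_{L^1(0,\tau)}\leq L$ and $\|\psi(t)\|\leq R$ on $[0,\tau]$.

\begin{proposition}\label{compact}
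Let $\X$ and $A$ satisfy Assumption~\ref{ass} $(i)$ and $(ii)$, and let $B,K:\X\to\X$ be Lipschitz on bounded sets. Then the set $\mathcal E$ of all values $\psi(t)$ of all admissible pairs is relatively compact in $\X$.
\end{proposition}

\begin{proof}
Let $C$ be a common Lipschitz constant, on the ball $\{\|x\|\leq2R\}$, of the maps $e^{rA}B$ and $e^{rA}K$ for $0\leq r\leq T$, and take $\lambda=1+2C$. We claim that for every $\eps>0$ there is a finite dimensional subspace $V$ of $\X$ such that
\begin{equation}\label{claim}
d\big(\psi(t),V\big)\leq\eps\,w_u(t)\quad\text{for all admissible $(u,\psi)$ and all $t\in[0,\tau]$.}
\end{equation}
Observe that $V$ may be replaced in~\eqref{claim} by its compact ball
\[
Q=\{v\in V\mid\|v\|\leq2R\},
\]
because the points of $V\setminus Q$ are farther from $\psi(t)$ than $0$ is. The claim therefore puts $\mathcal E$ within $\eps e^{\lambda(T+L)}$ of a compact set, for every $\eps>0$. Then $\mathcal E$ is totally bounded, and the proposition follows.

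The claim holds for $\eps\geq R$, with $V=\{0\}$. It thus suffices to deduce it for $\eps$ from its validity for $2\eps$. Let $V$ and $Q$ correspond to $2\eps$. Since $(r,y)\mapsto e^{rA}y$ is continuous, the set
\[
\Gamma=\big\{e^{rA}y\;\big|\;0\leq r\leq T,\ y\in\{\psi_0\}\cup B(Q)\cup K(Q)\big\}
\]
is compact. Let $W$ be the linear span of an $\eps$-net of $\Gamma$, so that $d(\cdot,W)\leq\eps$ on~$\Gamma$.

Let $(u,\psi)$ be admissible, $0\leq s\leq t\leq\tau$, and $f\in\{B,K\}$. Comparing $\psi(s)$ with a nearest point of $Q$, we get
\[
d\big(e^{(t-s)A}f(\psi(s)),W\big)\leq\eps+C\,d\big(\psi(s),Q\big)\leq\eps+2C\eps\,w_u(s)\leq\lambda\eps\,w_u(s).
\]
As $e^{tA}\psi_0\in\Gamma$, formulas~\eqref{duhamel}, \eqref{triangle} and~\eqref{weight} now give
\[
d\big(\psi(t),W\big)\leq\eps+\lambda\eps\int_0^t\big(1+|u(s)|\big)w_u(s)\,\mathrm ds=\eps\,w_u(t).
\]
This is~\eqref{claim} for $\eps$, with the subspace $W$.
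\end{proof}

\subsection{Proof of the main theorem}
Given $T,L>0$, take $R$ from Proposition~\ref{flow}. Then $\mathcal V^{T,L}\subset\mathcal E$, so $\mathcal V^{T,L}$ is relatively compact by Proposition~\ref{compact}. The attainable set is the union of the sets $\mathcal V^{n,n}$ over the integers $n\geq1$ (extend the controls by zero). This proves Theorem~\ref{main}.\qed

\begin{rem}\label{local}
Suppose only that $\X$, $A$, $B$, $K$ are as in Proposition~\ref{compact}, so that $B$ may be nonlinear and solutions may blow up. A solution on a compact interval is bounded, hence admissible for $T=L=R=n$ if the integer $n$ is large. So the values of all solutions issued from $\psi_0$, with $L^1$ controls, still lie in a countable union of compact sets.
\end{rem}

\begin{rem}
For finitely many control terms $\sum_j u_j(t)B_j\psi$, with each $B_j$ as above, the proofs are the same. One replaces $|u|$ by $\sum_j|u_j|$ and $B(Q)$ by $\bigcup_jB_j(Q)$, and chooses $C$ valid for all $j$.
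\end{rem}

\section{Applications}\label{applications}

We recover the two examples of \cite[Section~3]{CT}. Let $\M$ be a Euclidean space or a compact Riemannian manifold without boundary. We work in the real Hilbert space $\X=H^1(\M)\times L^2(\M)$, with
\[
\|(\psi,\phi)\|^2=\int_\M\big(|\nabla\psi|^2+\psi^2+\phi^2\big),\qquad A(\psi,\phi)=(\phi,\Delta\psi-\psi).
\]
On the domain $H^2(\M)\times H^1(\M)$ the operator $A$ is skew-adjoint, so it generates a group of isometries. We fix a real function $b\in L^\infty(\M)$.

\subsection{The sine-Gordon equation}
For $\M=\R$, the equation
\[
\partial_t^2\psi-\partial_x^2\psi=u(t)b(x)\psi-\sin\psi
\]
is system~\eqref{system} for the pair $(\psi,\partial_t\psi)$, with $B(\psi,\phi)=(0,b\psi)$ and $K(\psi,\phi)=(0,\psi-\sin\psi)$. Here $B$ is bounded and $K$ is $2$-Lipschitz, so Theorem~\ref{main} applies.

\subsection{The cubic wave equation in dimension 3}
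Let $\M$ have dimension~$3$, let $m\geq0$, and consider
\begin{equation}\label{wave}
\partial_t^2\psi-\Delta\psi+m\psi=u(t)b(x)\partial_t\psi-\psi^3.
\end{equation}
This is system~\eqref{system} for $\Psi=(\psi,\partial_t\psi)$, with
\[
B(\psi,\phi)=(0,b\phi),\qquad K(\psi,\phi)=\big(0,(1-m)\psi-\psi^3\big).
\]
The next statement is the obstruction of \cite[Theorem~3.1]{CT}.

\begin{thm}
Let $\M$ be $\R^3$ or a compact Riemannian $3$-manifold without boundary, and let $m\geq0$, $b\in L^\infty(\M)$ and $\Psi_0\in\X$. For each $u\in L^1(\R)$, equation~\eqref{wave} has a unique mild solution $\Psi^u=(\psi,\partial_t\psi)\in\mathcal C^0(\R;\X)$ with $\Psi^u(0)=\Psi_0$. The set $\{\Psi^u(t)\mid t\in\R,\ u\in L^1(\R)\}$ can be covered by countably many compact subsets of $\X$.
\end{thm}

\begin{proof}
Reversing time changes $u(t)$ into $-u(-t)$ and $(\psi,\phi)$ into $(\psi,-\phi)$, so we may restrict to $t\geq0$. By H\"older's inequality,
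\[
\|\psi^3-\chi^3\|_{L^2}\leq\big(\|\psi\|_{L^6}+\|\chi\|_{L^6}\big)^2\|\psi-\chi\|_{L^6}.
\]
With the Sobolev embedding $H^1(\M)\subset L^6(\M)$, this shows that $K$ is Lipschitz on bounded sets. The last assertion thus follows from Remark~\ref{local}. It remains to recall the usual proof of global well-posedness.
\medskip

\emph{Energy bound.} Let $\Psi=(\psi,\phi)$ be a solution on $[0,\tau]\subset[0,T]$ and set $G=uB\Psi+K(\Psi)$. We have $e^{-tA}\Psi(t)=\Psi_0+\int_0^te^{-sA}G(s)\,\mathrm ds$. Since the group is isometric, $\|\Psi\|^2$ is absolutely continuous, with derivative $2\langle G,\Psi\rangle$.

For $x\in\X$, the first component of $e^{tA}x$ is a primitive in $L^2$ of the second one, by density of the domain of $A$. As the first component of $G$ vanishes, \eqref{duhamel} and Fubini's theorem give $\psi(t)=\psi(0)+\int_0^t\phi$. Hence $\psi$ is $\mathcal C^1$ with values in $L^2$, with $\partial_t\psi=\phi$, and it is continuous with values in $L^6$. Factoring the difference quotients, we see that $\frac14\int_\M\psi^4$ has the continuous derivative $\int_\M\psi^3\phi$. Therefore $E=\frac12\|\Psi\|^2+\frac14\int_\M\psi^4$ is absolutely continuous and, almost everywhere,
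\[
E'=u\int_\M b\phi^2+(1-m)\int_\M\psi\phi\leq\big(2\|b\|_{L^\infty}|u|+|1-m|\big)E.
\]
By Gronwall's lemma, $\|\Psi(t)\|<R$ on $[0,\tau]$, where $R$ depends only on $\Psi_0$, $b$, $m$, $T$ and $\|u\|_{L^1}$.
\medskip

\emph{Existence and uniqueness.} Let $\pi$ be the nearest point projection of $\X$ onto the ball $\{\|x\|\leq R\}$. It is $1$-Lipschitz, so $K\circ\pi$ is globally Lipschitz. By Proposition~\ref{flow}, the system with $K\circ\pi$ in place of $K$ has a unique solution on $[0,T]$. This function solves~\eqref{wave} up to the first time at which its norm equals $R$, and by the energy bound there is no such time. Conversely, the energy bound shows that every solution of~\eqref{wave} on $[0,T]$ issued from $\Psi_0$ solves the modified system, which gives uniqueness. As $T$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
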